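# A Short Analysis of Sequential Sparse Matching Pursuit

Claude

*Autonomous unpublished manuscript*

***Abstract*— We give a short proof of the recovery guarantee for Sequential Sparse Matching Pursuit (SSMP), the algorithm of Berinde and Indyk. Let $A$ be the normalized adjacency matrix of a sufficiently good expander; $O(k\log(n/k))$ rows suffice. For every $k$-sparse $x$, given $Ax+\mu$, the algorithm reaches $\ell_1$ error at most $2^{-T}\|x\|_1+24\|\mu\|_1$ after $T$ rounds. The proof rests on a single inequality, obtained by counting neighbors and applying the triangle inequality in each row. Evaluated at the zero vector, it is the restricted isometry property in $\ell_1$. Evaluated at the residual, it shows that a greedy step makes progress.**

## I. Introduction

In sparse recovery, a signal $x\in\mathbb R^n$ is observed through a short sketch $Ax$, where $A$ is an $m\times n$ matrix. The decoder must return a vector $x^*$ that is $k$-sparse (has at most $k$ non-zero entries) and is nearly as close to $x$ as any such vector. The $\ell_1/\ell_1$ form of this requirement is

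$$\|x-x^*\|_1\le C\min_{k\text{-sparse }x'}\|x-x'\|_1 \tag{1}$$

for an absolute constant $C$.

Berinde and Indyk [1] showed that a greedy method, SSMP, achieves (1) with $m=O(k\log(n/k))$ and near-linear decoding time when $A$ comes from an expander. The method repeatedly makes the one-coordinate change that most reduces the $\ell_1$ norm of the residual. From time to time it discards all but the $k$ largest coordinates.

The earlier analyses have two separate ingredients. The first is that $A$ nearly preserves the $\ell_1$ norm of sparse vectors, a property known as RIP(1). The second, where most of the effort goes, is that some one-coordinate change reduces the residual substantially.

In this paper we observe that the two ingredients are the same inequality. For a vector $w\in\mathbb R^m$, let

$$\operatorname{gain}_w(u)=\|w\|_1-\|w-Au\|_1 .$$

We show that, for sparse $u$, the gain of $u$ exceeds the sum of the gains of its coordinates by at most a small multiple of $\|u\|_1$ (Lemma 3). The case $w=0$ is RIP(1), and the case where $w$ is the residual is the progress bound. The proof for general $w$ is no longer than a proof of RIP(1) alone, so the second ingredient needs no argument of its own. The algorithm is unchanged.

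### A. Related work

**The original analysis.** The proof in [1] imports RIP(1) from [2] and then returns to the graph. It orders the edges, divides each neighborhood in two, and isolates the coordinates that have few collisions. A matching argument shows that these coordinates carry most of the error. The collisions are then bounded by summation by parts, and the gains are estimated under the assumption that the residual is large compared with the noise. We need no classification of coordinates and no such assumption. From [1] we keep the averaging over the support of the error, the thresholding lemma, the reduction to sparse signals and the implementation.

**Analysis from RIP(1).** The simplest earlier proof known to us is due to Price [3].¹ It applies to every matrix with a small enough RIP(1) constant. Its core is a geometric lemma: if a sum of vectors has little cancellation in $\ell_1$ and the noise is small, then removing one of the summands shortens the noisy sum. That lemma is proved by clipping each summand, coordinate by coordinate, to the interval between zero and the residual. To obtain the theorem of [1] in this way, one proves both RIP(1) for expanders and the geometric lemma. Our proof dispenses with the geometric lemma, along with its analysis of signs and its condition on the noise. We follow [3] in using a harmonic sum to account for the growth of the support.

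**Expanders and row maxima.** Comparing a row with its largest term is the idea behind the proof of RIP(1) in [2], and it is also used in [1]. Sums of row maxima appear explicitly in the generalized expanders of Indyk and Razenshteyn [4]. We estimate such a sum by the standard integration over level sets, which replaces the summation by parts in [1], [2]. Our contribution is the translated inequality of Lemma 3 and its use for both purposes.

¹ Our account of [3] is from memory. No proof below relies on that paper.

## II. Preliminaries

### A. Expanders

Let $G$ be a bipartite graph with left vertices $1,\dots,n$ and right vertices $1,\dots,m$, in which each left vertex has $d$ neighbors. Write $\Gamma(U)$ for the set of neighbors of a set $U$ of left vertices.

*Definition 1:* $G$ is an *$(s,d,\epsilon)$-expander* if $|\Gamma(U)|\ge(1-\epsilon)d|U|$ whenever $|U|\le s$.

For fixed $\epsilon>0$ and $1\le s\le n/2$, such graphs exist with $d=O(\log(n/s))$ and $m=O(s\log(n/s))$; see [5, Ch. 13]. For $s>n/2$ a perfect matching will do. We use this standard fact only to count measurements.

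The *matrix of $G$* is the $m\times n$ matrix $A$ with $A_{li}=1/d$ if $i$ and $l$ are adjacent, and $A_{li}=0$ otherwise. Its columns have unit $\ell_1$ norm, so $\|Av\|_1\le\|v\|_1$ for every $v$.

### B. Notation

All norms are $\ell_1$ norms, and we drop the subscript. We assume $1\le k\le n/2$. The $i$-th standard basis vector is $e_i$. The vector $H_k[y]$ keeps $k$ entries of $y$ of largest magnitude and is zero elsewhere. It is therefore a $k$-sparse vector nearest to $y$. Ties, here and in the algorithm, are broken arbitrarily.

## III. Formal statement of the results

Fix an integer constant $c\ge71$, and let $A$ be the matrix of a $((c+1)k,d,1/6)$-expander. By Section II-A we may take $d=O(\log(n/k))$ and $m=O(k\log(n/k))$. Let $x^T$ denote the $k$-sparse output of SSMP (Figure 1) after $T$ rounds.

*Theorem 1:* Let $x$ be $k$-sparse, let $\mu\in\mathbb R^m$ be arbitrary, and put $\eta=\|\mu\|$. On input $b=Ax+\mu$,

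$$\|x-x^T\|\le2^{-T}\|x\|+24\eta\qquad\text{for all }T\ge0 .$$

In particular, if $\eta>0$ the error is at most $25\eta$ as soon as $2^T\ge\|x\|/\eta$. If the right degrees of the graph are $O(dn/m)$, each round takes $O(dn(d+\log n))$ time.

The degree condition can always be arranged (Section IV-A). The guarantee for general signals follows as in [1].

*Corollary 2:* Let $x\in\mathbb R^n$ be arbitrary and put $\sigma=\|x-H_k[x]\|$. On input $b=Ax+\mu$,

$$\|x-x^T\|\le2^{-T}\|x\|+24\|\mu\|+25\sigma .$$

*Proof:* Apply Theorem 1 to the signal $H_k[x]$ and the noise $\mu+A(x-H_k[x])$, whose norm is at most $\|\mu\|+\sigma$. Then add $\|x-H_k[x]\|=\sigma$. ∎

For $\mu=0$ and $2^T\ge\|x\|/\sigma$, this is (1) with $C=26$.

## IV. Algorithm

Figure 1 recalls the algorithm of [1]. We call each pass through (b) a *step*, and each pass through (a)–(c) a *round*.

> 1. Set $x^0=0$.
> 2. For $j=1,\dots,T$:
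>    - (a) Set $y=x^{j-1}$.
>    - (b) Do $S=(c-1)k$ times: choose $i$ and $z\in\mathbb R$ minimizing $\|b-A(y+ze_i)\|$, and replace $y$ by $y+ze_i$.
>    - (c) Set $x^j=H_k[y]$.
> 3. Output $x^T$.

*Fig. 1. The SSMP algorithm.*

### A. Implementation and the running time

The implementation is that of [1], and we count operations on real numbers. Maintain the residual $r=b-Ay$. For a given $i$, an optimal $z$ is $d$ times a median of the entries of $r$ on $\Gamma(\{i\})$. This value and its gain can be found in $O(d)$ time. Store the $n$ gains in a heap.

A step alters $d$ entries of $r$, and hence $O(d^2n/m)$ gains. Each of them is refreshed in $O(d+\log n)$ time. Expansion of a set of size $k$ gives $m\ge5dk/6$, so the $O(k)$ steps of a round cost $O(dn(d+\log n))$. Thresholding and rebuilding the data structures cost a further $O(dn)$.

To enforce the degree condition, delete isolated right vertices and split each remaining one into as few vertices of degree at most $\lceil dn/m\rceil$ as possible. This at most doubles $m$, preserves the left degrees, and does not decrease any $|\Gamma(U)|$.

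### B. Correctness

Recall that $\operatorname{gain}_w(u)=\|w\|-\|w-Au\|$. Expansion enters the error analysis only through the following lemma, which is proved in Section V.

*Lemma 3:* Let $A$ be the matrix of an $(s,d,\epsilon)$-expander. For every $w\in\mathbb R^m$ and every $s$-sparse $u\in\mathbb R^n$,

$$\operatorname{gain}_w(u)\le\sum_i\operatorname{gain}_w(u_ie_i)+2\epsilon\|u\| .$$

We apply it twice, with $\epsilon=1/6$. Let $y$ be the current vector, and suppose that the error $u=x-y$ is $s$-sparse, where $1\le s\le(c+1)k$. The residual is $r=b-Ay=Au+\mu$. Put $R=\|r\|$, and let $R'$ be the norm of the residual after one more step.

**Take $w=0$.** The lemma reads $-\|Au\|\le-\|u\|+\frac13\|u\|$. Hence

$$\tfrac23\|u\|\le\|Au\|\le R+\eta . \tag{2}$$

**Take $w=r$.** The left side is $R-\eta$. The sum has at most $s$ non-zero terms. Each is the gain of a move available to the algorithm, so it is at most $R-R'$. Also $R-R'\ge0$, because $z=0$ is allowed. Using (2),

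$$R-\eta\le s(R-R')+\tfrac13\|u\|\le s(R-R')+\tfrac12(R+\eta).$$

Rearranging gives

$$R'-3\eta\le\Big(1-\frac1{2s}\Big)(R-3\eta), \tag{3}$$

whatever the sign of $R-3\eta$.

*Proof of Theorem 1:* Consider round $j$. Let $y_t$ be the value of $y$ after $t$ steps, and let $R_t=\|b-Ay_t\|$. Since $x$ and $y_0=x^{j-1}$ are $k$-sparse, $x-y_t$ is $(2k+t)$-sparse, and $2k+S=(c+1)k$. So (3) applies with $s=2k,\dots,(c+1)k-1$ in turn. The factors are positive, and their product is at most

$$\exp\Big(-\frac12\sum_{s=2k}^{(c+1)k-1}\frac1s\Big)\le\sqrt{\frac2{c+1}}\le\frac16 .$$

Since $R_0-3\eta\le\|x-y_0\|$, we get $R_S\le\frac16\|x-y_0\|+3\eta$. By (2),

$$\|x-y_S\|\le\tfrac32(R_S+\eta)\le\tfrac14\|x-x^{j-1}\|+6\eta .$$

Finally, $x^j$ is a $k$-sparse vector nearest to $y_S$, so $\|x^j-y_S\|\le\|x-y_S\|$. Therefore

$$\|x-x^j\|\le2\|x-y_S\|\le\tfrac12\|x-x^{j-1}\|+12\eta .$$

Induction on $j$, starting from $x^0=0$, gives the theorem. ∎

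## V. Proof of Lemma 3

Fix a row $l$, and put $a_i=A_{li}u_i$. Choose $p$ with $|a_p|$ largest, and let $L_l=\sum_{i\ne p}|a_i|$. The function $g(a)=|w_l|-|w_l-a|$ is $1$-Lipschitz and vanishes at $0$, so

$$g\Big(\sum_ia_i\Big)\le g(a_p)+L_l\le\sum_ig(a_i)+2L_l .$$

Summing over the rows,

$$\operatorname{gain}_w(u)\le\sum_i\operatorname{gain}_w(u_ie_i)+2\sum_lL_l .$$

It remains to show that $\sum_lL_l\le\epsilon\|u\|$. For $\tau\ge0$, the set $U_\tau=\{i:|u_i|>\tau\}$ has at most $s$ elements. Row $l$ lies in $\Gamma(U_\tau)$ exactly when $\tau<d\max_i|A_{li}u_i|$. Thus

$$\sum_l\max_i|A_{li}u_i|=\frac1d\int_0^\infty|\Gamma(U_\tau)|\,\mathrm d\tau\ge(1-\epsilon)\int_0^\infty|U_\tau|\,\mathrm d\tau=(1-\epsilon)\|u\| .$$

The left side equals $\|u\|-\sum_lL_l$, because the columns of $A$ have unit norm. ∎

## VI. Remarks

The proof is complete. The two remarks below show that neither the value $1/6$ nor the restriction to graphs is essential to the error bound.

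### A. Weaker expansion

Let $\epsilon<1/4$, and put $\gamma=(1-4\epsilon)/(1-2\epsilon)$ and $\beta=1/(1-4\epsilon)$. The same two substitutions give

$$(1-2\epsilon)\|u\|\le R+\eta,\qquad R'-\beta\eta\le(1-\gamma/s)(R-\beta\eta)$$

in place of (2) and (3). If $c$ is large enough that $(2/(c+1))^\gamma\le(1-2\epsilon)/4$, the proof of Theorem 1 yields $\|x-x^T\|\le2^{-T}\|x\|+8\beta\eta$.

### B. General RIP(1) matrices

Suppose only that $(1-\delta)\|u\|\le\|Au\|\le\|u\|$ for all $(c+1)k$-sparse $u$. This is the setting of [3], and here we use its clipping idea. With $g$ as in Section V, the function

$$|a|+g(a)=2\min\big(|w_l|,\ \max(0,\,a\operatorname{sgn}w_l)\big)$$

is subadditive in $a$. (This is Hlawka's inequality on the real line.) Summing over the rows gives

$$\|Au\|+\operatorname{gain}_w(u)\le\|u\|+\sum_i\operatorname{gain}_w(u_ie_i),$$

which implies the conclusion of Lemma 3 with $2\epsilon=\delta$. The lower bound on $\|Au\|$ now holds by hypothesis. So the error bound of Section VI-A, with $\epsilon=\delta/2$ and $c$ as specified there, holds for these matrices whenever $\delta<1/2$. For expanders, Section V makes this additional argument unnecessary.
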